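# A Nugget Threshold for Unit-Step Newton Methods in Kernel Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel logistic regression is commonly solved by Newton's method. The random-feature Newton method (RFN) of Chang and Shahrampour does this for a Gram matrix $K=K_1+\mu I$ with a diagonal term, or nugget, $\mu$. Its guarantees for unit steps hold in a neighborhood of the minimizer that shrinks with the regularization parameter $\lambda$. We determine, up to a constant factor, how large the nugget must be for unit steps to converge from the origin. For $n$ samples the threshold is $n^{1/4}\|K_1\|^{3/4}$. Below it, we construct Gaussian-kernel problems on which Newton's method oscillates forever and misclassifies 98% of the sample at every second iteration. This can happen when $K$ has condition number $1+O(n^{-1/4})$, and it persists for all sufficiently accurate random-feature Hessians. Above the threshold, Newton's method converges in logarithmically many steps for all labels and every $\lambda>0$. Finally, when $\mu/n$ is bounded away from $1/4$ from above and $\lambda$ is small, unit-step RFN converges from the origin with a number of features that grows as $\log^2(1/\lambda)$, in place of $\lambda^{-2}$.

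## I. Introduction

Given inputs $x_1,\dots,x_n$, labels $y\in\{\pm1\}^n$ and a positive definite Gram matrix $K$, kernel logistic regression minimizes

$$F(w)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_i[Kw]_i}\big)+\frac\lambda2\,w^\top Kw \tag{1}$$

over $w\in\mathbb R^n$. We denote the minimizer by $w^*$. The classical solver is Newton's method, also known as iteratively reweighted least squares [2]. In its plainest form it starts at the origin and takes unit steps:

$$w_0=0,\qquad w_{t+1}=w_t-[\nabla^2F(w_t)]^{-1}\nabla F(w_t). \tag{2}$$

Standard theory justifies (2) only near $w^*$. Global guarantees modify the iteration by damping, regularization or continuation.

### A. Unit Steps and Composite Kernels

Chang and Shahrampour [1] reduce the cost of a Newton step by using random features in the Hessian. To keep the approximation invertible, they work with

$$K=K_1+\mu I,\qquad K_1\succeq0,$$

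and approximate only $K_1$. Their sufficient number of features is of order at most $n^2/(\lambda\mu)^2$, up to a logarithm. For fixed $\lambda$, this is sublinear in $n$ when $\mu=n^p$ with $1/2<p\le1$.

They prove global linear convergence with a line search. For unit steps, they prove linear and superlinear convergence from a ball around $w^*$ [1, Theorems 5 and 6]. For (1), the radius of this ball is $O(\lambda)$ as $\lambda\to0$, whereas $\|w^*\|\to\infty$. Their experiments start at the origin with $\lambda=2\cdot10^{-15}$.

The nugget has a second effect. If $K_1=0$, then (2) splits into scalar iterations that converge monotonically for every $\lambda$. This suggests the following question.

**Problem 1.** *How large must the nugget be for the unit-step convergence results of [1] to extend to the origin, uniformly in the labels and in $\lambda$?*

### B. Our Contributions

We solve Problem 1 up to a constant factor.

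- **Lower bound.** For $\mu\lesssim n^{1/4}\Lambda^{3/4}$, we construct Gaussian-kernel data with $\|K_1\|\le\Lambda$ on which (2) never converges (Theorem 1). In particular, the local theorems of [1] cannot be extended to the origin for $\mu=n^p$ with any $p\in(1/2,1)$.
- **Matching upper bound.** For $\mu\gtrsim n^{1/4}\|K_1\|^{3/4}$, iteration (2) converges for all labels and every $\lambda>0$, in logarithmically many steps (Theorem 2).
- **A threshold for conditioning.** For ridge logistic regression with a nonsingular Gram matrix, the largest condition number that guarantees convergence of (2) is $1+\Theta(n^{-1/4})$ (Corollary 3).
- **Random features.** Both sides of the threshold carry over to sufficiently accurate RFN (Corollary 4). Under an explicit condition on $\mu$, the factor $1/\lambda$ in the feature count $n^2/(\lambda\mu)^2$ can be replaced by a logarithm (Theorem 5).

All proofs are in the Appendix (Section V).

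### C. Related Literature

**– Globalized Newton methods.** Bach [3] introduced a form of self-concordance suited to the logistic loss, and Sun and Tran-Dinh [4] developed damped Newton methods for such functions. Global rates are also known for trust regions [5], for continuation in $\lambda$, including kernel problems [6], and for gradient regularization [7]. These results concern modified iterations. Their unit-step guarantees, like those for sub-sampled Newton methods [8], are local.

**– Failure of unit steps.** It is classical that Newton's method need not decrease a convex objective; see [9], and [10, Appendix D] for recent examples of divergence. Small logistic regression problems on which it fails from the origin have been reported informally [11]. We therefore do not claim that the possibility of failure is new. To our knowledge, neither failure for asymptotically orthogonal data nor a matching condition for convergence was known.

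**– Active sets and support vectors.** For small $\lambda$, iteration (2) resembles a primal-dual active set method. Such methods converge globally for M-matrices and their small perturbations [12], and they can cycle in general [13]. The condition $y_i[K^{-1}y]_i>0$ for all $i$, which underlies Theorem 5, is the known criterion for every point to be a support vector [14]. The last part of the proof of Theorem 2 is a small-gain argument in the sense of control theory [15].

## II. Newton and RFN in Margin Coordinates

### A. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. The all-ones vector is $\mathbf 1$, the standard basis vectors are $\mathbf e_i$, and $Y=\operatorname{diag}(y)$. Scalar functions act on vectors entrywise. Logarithms are natural.

### B. Background on RFN

Let $[K_1]_{ij}=k_1(x_i,x_j)$, where $k_1(x,x')=\mathbb E_\omega[\phi(x,\omega)\phi(x',\omega)]$ as in [16]. At iteration $t$, RFN draws $\omega_1,\dots,\omega_m$ independently and forms $[Z]_{is}=\phi(x_i,\omega_s)/\sqrt m$ and $\widehat K_t=ZZ^\top+\mu I$.

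The Hessian of (1) is $\frac1nKWK+\lambda K$, where the diagonal matrix $W$ holds the second derivatives of the losses. RFN replaces it by $\frac1n\widehat K_tW\widehat K_t+\lambda\widehat K_t$ and keeps the exact gradient. By *unit-step RFN* we mean (2) with this replacement.

### C. Margin Coordinates

Define

$$c=\frac{\mu}{n\lambda},\qquad E=\frac{YK_1Y}{\mu},\qquad A=I+E,\qquad v=\mu Yw,\qquad u=Av .$$

Then $u=YKw$ is the vector of margins. For a scalar $u$, put

$$a(u)=\frac{c}{1+e^u},\qquad d(u)=-a'(u)=\frac{a(u)}{1+e^{-u}} .$$

As a function of $v$, the objective $ncF$ has gradient $A(v-a(u))$ and Hessian $ADA+A$, where $D=\operatorname{diag}(d(u))$. Hence $v^*=a(u^*)$, and (2) becomes

$$v_{t+1}=a(u_t)-D_t(u_{t+1}-u_t). \tag{3}$$

Equivalently,

$$u_{t+1}=u_t+\mathbf 1+e^{-u_t}-D_t^{-1}v_{t+1}. \tag{4}$$

With $\widehat A=Y\widehat K_tY/\mu$, unit-step RFN becomes

$$u_{t+1}-u_t=A\widehat A^{-1}\big(D_t+\widehat A^{-1}\big)^{-1}\widehat A^{-1}A\,\big(a(u_t)-v_t\big). \tag{5}$$

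For large $c$, the last term of (4) is initially negligible. All margins then follow the data-independent sequence

$$\sigma_0=0,\qquad \sigma_{t+1}=\sigma_t+1+e^{-\sigma_t}. \tag{6}$$

The map in (6) is 1-Lipschitz on $[0,\infty)$.

## III. Theoretical Results

We use two normalizations. Both hold in the setting of [1], and both hold for the Gaussian kernel with random Fourier features.

**Assumption 1.** The diagonal entries of $K_1$ are at most $1$. In particular, $\|K_1\|\le n$.

**Assumption 2.** The feature map satisfies $|\phi|\le\sqrt2$.

### A. Failure Below the Threshold

**Theorem 1 (Lower Bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that*

$$2\le\Lambda\le n,\qquad 1\le\mu\le c_0\,n^{1/4}\Lambda^{3/4},\qquad c=\frac{\mu}{n\lambda}\ge C_0\Big(1+\frac\mu\Lambda\Big)^8 .$$

*Then there are $n$ distinct labeled inputs whose Gram matrix for $k_1(x,x')=e^{-\|x-x'\|^2/2}$ satisfies $\|K_1\|\le\Lambda$, and for which (2) does not converge. From some iteration on, $F(w_t)\ge\sqrt c>F(0)$, and every second iterate misclassifies at least 98% of the sample. If $\Lambda=n$, the inputs can be taken in $\mathbb R^3$.*

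For example, the hypotheses hold for large $n$ when $\Lambda=n$, $\mu=n^p$ with $1/2<p<1$, and $\lambda\le n^{-1/2}$.

**Discussion of the exponent.** The example has three groups of decreasing size. The first group pushes the margins of the second upward, so the second group receives negative coefficients. These in turn push the margins of the third group upward. The second and third groups then lose their curvature at the same iteration. The next Newton step ignores both and puts the third group far on the wrong side.

Each of the two pushes must be as strong as the nugget, and each costs a factor of about $(\mu/\Lambda)^2$ in group size. The smallest group has about $\Lambda$ points. The construction therefore fits when $\Lambda(\mu/\Lambda)^4\lesssim n$. The next theorem shows that no other mechanism does better.

### B. Convergence Above the Threshold

**Theorem 2 (Upper Bound).** *There is an absolute constant $C\ge1$ with the following property. Suppose that*

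$$\mu\ge C\|K_1\|\qquad\text{and}\qquad \mu^2\ge C\,\|K_1y\|\,\max_i\|K_1\mathbf e_i\| . \tag{7}$$

*Then for every $\lambda>0$ and $\varepsilon\in(0,1/3)$, iteration (2) satisfies $\|w_t-w^*\|\le\varepsilon\|w^*\|$ for all*

$$t\ge C\big[\log\big(n(2+c)\big)+\log\log(1/\varepsilon)\big].$$

*Under Assumption 1, condition (7) holds for all labels whenever $\mu\ge Cn^{1/4}\|K_1\|^{3/4}$.*

Condition (7) does not make $K$ diagonally dominant. In the worst case, diagonal dominance requires $\mu\gtrsim\sqrt{n\|K_1\|}$, which is larger by a factor $(n/\|K_1\|)^{1/4}$. Between the two scales, some points are influenced far more by the rest of the sample than by their own nugget.

**Remark 1.** The starting point matters. Take $n=2$ and $A_{12}<0$, with $\mu$ as large as desired. For large $c$, estimate (13) below shows that the Newton map exchanges neighborhoods of $u=cA\mathbf e_1$ and $u=cA\mathbf e_2$. Thus no nugget guarantees convergence from every starting point.

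Ordinary ridge logistic regression, with a data matrix $X$ of full row rank, is the case $K=XX^\top$. Its Newton iterates from the origin are $X^\top w_t$. The following statement therefore applies to it as well.

**Corollary 3 (Condition Number).** *There are absolute constants $c_1,C_1>0$ such that the following holds for all large $n$. If $K$ has condition number at most $1+c_1n^{-1/4}$, then (2) converges for all labels and all $\lambda>0$. Some $K$ with condition number at most $1+C_1n^{-1/4}$ admits labels and a value of $\lambda$ for which (2) does not converge.*

### C. Consequences for Random Features

**Corollary 4 (Transfer to RFN).** *Fix an instance constructed in Theorem 1, or one satisfying (7). There is $\xi>0$, depending on the instance, such that the following holds whenever $\|\widehat K_t-K\|\le\xi$ for all $t$. In the first case, unit-step RFN fails as described in Theorem 1. In the second case, it converges to $w^*$.*

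For a fixed instance, Hoeffding's inequality gives this accuracy throughout the first $e^{\Omega(m)}$ iterations with probability $1-e^{-\Omega(m)}$. So more features do not repair the failure. Under a different condition on the nugget, we can give an explicit feature count.

**Theorem 5 (Number of Features).** *For each $\vartheta>0$ there is $C_\vartheta$ with the following property. Let Assumptions 1 and 2 hold, let $t_0\ge1$ and $\delta\in(0,1)$, and suppose that*

$$\mu\ge(1+\vartheta)\min\Big\{\frac n4,\sqrt{n\|K_1\|}\Big\},\qquad c\ge C_\vartheta,\qquad m\ge C_\vartheta\frac{n^2}{\mu^2}\,(\log c)^2\log\frac{2nt_0}{\delta}.$$

*Then, with probability at least $1-\delta$, unit-step RFN satisfies*

$$\|K(w_t-w^*)\|_\infty\le2^{-(t-\log c)}\qquad\text{for all }\log c\le t\le t_0 .$$

Over all kernels satisfying the two assumptions, Theorem 1 with $\Lambda=n$ and Corollary 4 show that $n/4$ is the right nugget up to a constant factor. The experiments in [1] use $\mu=n/3$, which satisfies this requirement. We have not evaluated $C_\vartheta$, so we make no claim about those particular runs.

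## IV. Conclusion

In the worst case, unit-step Newton converges from the origin on a composite kernel exactly when the nugget is at least of order $n^{1/4}\|K_1\|^{3/4}$. This determines how far the local unit-step results of [1] extend for the logistic loss.

Two quantitative questions remain open. Our constants are not sharp, and the constant $C_0$ produced by the proof is very large. Also, for nuggets between $n^{1/4}\|K_1\|^{3/4}$ and $\sqrt{n\|K_1\|}$, Corollary 4 does not give an explicit number of features.

## V. Appendix

### A. Proof of Theorem 1

Put $L=\log c$ and $U=L-\log L$. In this proof, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and $o(1)$ tends to zero as $L\to\infty$, uniformly in the other parameters. We first fix a large absolute constant $R_0\ge12000$. We then take $c_0$ small and $C_0$ large.

**Step 1: a timing parameter.** Let $t_1$ be the first index with $\sigma_{t_1}\ge U-\frac12\log L$, and put $\bar s=\sigma_{t_1}-U$. Then $\bar s=-\frac12\log L+O(1)$.

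The map $G(s)=s+1+e^s$ is an increasing bijection of $\mathbb R$. Define $\zeta_0=\frac12\log L$ and $\zeta_{i+1}=G^{-1}(\zeta_i)$. Let $k$ be the last index with $\zeta_k\ge\bar s$. Then $k\le\log L$ and $\zeta_k<G(\bar s)\le\bar s+\log3$. Hence

$$\theta:=e^{\zeta_k-\bar s}\in[1,3].$$

This number depends only on $c$.

**Step 2: the data.** Set

$$R=\lceil R_0(1+\mu/\Lambda)\rceil,\qquad \chi=\frac{1000}R,\qquad n_3=\Big\lfloor\frac{n}{2(1+R^2+R^4)}\Big\rfloor,\qquad n_2=R^2n_3,\qquad n_1=R^4n_3 .$$

The hypotheses give $1\le\mu\le c_0n$ and $\mu^4/\Lambda^3\le c_0^4n$. For small $c_0$, both $R^4$ and $\mu R^3$ are therefore at most a small multiple of $n$, so $n_3\ge100+2\chi\mu$. For large $C_0$, we also have $R^4\le\sqrt c$.

Group $j\in\{1,2,3\}$ has $n_j$ points of each label. Fewer than $n/100$ points remain; we add them in Step 6. Let $p_1,p_2,p_3\in\mathbb R^3$ be unit vectors, to be chosen shortly. Define $\ell_j>0$ by $e^{-\ell_j^2}=\chi\mu/n_j$. A point $i$ of group $j$ has input

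$$x_i=(y_ip_j,\ \ell_j\mathbf e_i)\in\mathbb R^{3+n}.$$

The Gaussian Gram matrix is the sum of a diagonal matrix with entries $1-e^{-\ell_j^2}$ and a positive semidefinite matrix of trace $6\chi\mu$. Thus $\|K_1\|\le1+6\chi\mu<\Lambda$.

The matrix $A$ preserves the vectors that are constant on each group, and therefore so does iteration (3). Until Step 6, we identify such vectors with elements of $\mathbb R^3$. Summing over the two labels shows that $A$ acts as the $3\times3$ matrix

$$A_{jl}=\Big(1+\frac{1-e^{-\ell_j^2}}{\mu}\Big)\mathbb 1_{j=l}+\chi R^{\,j-l}\,\frac2e\sinh\langle p_j,p_l\rangle .$$

Its diagonal entries lie in $[1,3]$ and do not depend on the unit vectors. For $j>l$ we have $A_{lj}=R^{-2(j-l)}A_{jl}$. Since $\chi R=1000$, any values in $[-31,31]$ of the three entries below the diagonal are attained with $|\langle p_j,p_l\rangle|<0.05$. Unit vectors with any such inner products exist.

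Set $A_{31}=-3A_{11}$, and choose $A_{21}$, $A_{32}$ and $q_1$ so that

$$Aq=\mathbf 1,\qquad q=(q_1,-\theta,-\theta)^\top. \tag{8}$$

If the entries above the diagonal are dropped, the solution is

$$q_1=1/A_{11},\qquad A_{21}=A_{11}(1+\theta A_{22}),\qquad A_{32}=-A_{33}-4/\theta .$$

The Jacobian in these three unknowns is triangular and nonsingular, and the parameters $A_{jj},\theta$ range over the compact set $[1,3]^4$. By the implicit function theorem, (8) has a solution within $O(R^{-2})$ of this one. For large $R_0$, it satisfies

$$0.3\le q_1\le1.1,\qquad 1.9A_{11}\le A_{21}\le31,\qquad -8\le A_{32}\le-2 .$$

In the norm $\max_j100^{-j}|z_j|$, the off-diagonal part of $A$ has operator norm at most $1/2$. It follows that $\|A^{-1}\|_\infty=O(1)$. Now write (3) as $(I+D_tA)(v_{t+1}-v_t)=a(u_t)-v_t$, and divide row $j$ by $1+d(u_{t,j})A_{jj}$. The same norm bound gives

$$\|v_{t+1}-v_t\|_\infty+\|u_{t+1}-u_t\|_\infty=O\Big(\max_j\frac{|a(u_{t,j})-v_{t,j}|}{1+d(u_{t,j})}\Big). \tag{9}$$

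**Step 3: the margins rise together.** Suppose that $t<t_1$ and $\|u_t-\sigma_t\mathbf 1\|_\infty\le1$. Then $u_t\ge0$, because $u_0=0$ and $\sigma_1=2$. Also $v_t=O(L)$ and $d(u_{t,j})=\Omega(e^{L-\sigma_t})=\Omega(L^{3/2})$.

By (9), $v_{t+1}=O(L)$. The last term of (4) is therefore $O(e^{\sigma_t-U})$. These errors sum geometrically, and the map in (6) is 1-Lipschitz. Induction gives

$$u_{t_1}=\sigma_{t_1}\mathbf 1+O(L^{-1/2}). \tag{10}$$

**Step 4: groups 2 and 3 lose their curvature.** Put $s=u-U\mathbf 1$, and mark the next iterate by a superscript $+$. Suppose that $\|s\|_\infty\le\log L$. Then $v=Lq+O(\log L)$ by (8), and both $a(u_j)$ and $d(u_j)$ equal $Le^{-s_j}(1+O(1/L))$. Equations (9) and (4) yield

$$s_j^+=s_j+1-q_je^{s_j}+O\Big(\frac{(1+e^{s_j})(\log L+\max_le^{s_l})}{L}\Big). \tag{11}$$

Up to the error term, $s_1+\log q_1$ evolves under $x\mapsto x+1-e^x$. For $j=2,3$, the quantity $s_j+\log\theta$ evolves under $G$. We claim that, at time $t_1+i$ with $0\le i\le k$,

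$$s_1+\log q_1\in[\bar s-2,1],\qquad s_j+\log\theta=\zeta_{k-i}+o(1)\quad(j=2,3). \tag{12}$$

The case $i=0$ follows from (10). For the induction, note that $e^{\zeta_1}\le\log L$ and $e^{\zeta_2}\le\log\log L$. In each of the $k$ steps, the error in (11) is thus $O(L^{-1}\log^2L)$.

The map $x+1-e^x$ is at most $0$ everywhere. It is at least $x+1/2$ for $x\le-1$, and at least $2-e$ on $[-1,1]$. The first assertion in (12) is therefore preserved.

For the second assertion, $G$ is $(1+2e^{\zeta_i})$-Lipschitz within distance $\log2$ of $\zeta_i$. Consecutive $\zeta_i$ differ by at least $1$, so

$$\prod_{i=1}^k(1+2e^{\zeta_i})\le(1+2\log L)\exp(4e^{\zeta_2})=O(\log^5L).$$

The accumulated error is $O(L^{-1/2}\log^5L)=o(1)$, which proves (12).

Apply (11) once more. At time $t_2=t_1+k+1$, the first assertion in (12) still holds, and $s_j=(1+o(1))\sqrt L$ for $j=2,3$. Consequently, $a(u_1)$ and $d(u_1)$ lie between $\Omega(L)$ and $O(L^{3/2})$. For $j=2,3$, both $a(u_j)$ and $d(u_j)$ are $e^{-\Omega(\sqrt L)}$.

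**Step 5: two large steps.** By (9), the step taken at time $t_2$ has size $O(L)$. By (3), $v_2^+$ and $v_3^+$ are $o(1)$. By (4), $u_1$ changes by $O(1)$. Hence $A_{11}v_1^+=L+O(\log L)$. At time $t_2+1$ we therefore have

$$u_2\ge1.8L,\qquad u_3=-3L+O(\log L)\le-2L,$$

and the bounds on $a(u_1)$ and $d(u_1)$ persist.

At this time, $a(u_2)$ and $d(u_2)$ are at most $c^{-0.8}$. Both $d(u_3)$ and $c-a(u_3)$ are at most $1/c$. The next step has size $O(c)$ by (9), so (3) gives

$$v_2^+=O(c^{0.2}),\qquad v_3^+=c+O(1).$$

Substitute $v_1^+=a(u_1)-d(u_1)(u_1^+-u_1)$ into the first row of $u^+=Av^+$. This gives

$$u_1^+-u_1=\frac{-3A_{11}cR^{-4}+O(c^{0.2})}{1+A_{11}d(u_1)} .$$

Since $cR^{-4}\ge\sqrt c$, we obtain $u_1^+\le-c^{1/3}$ and $v_1^+=O(cR^{-4})$. The other two rows give

$$u_2^+=A_{32}cR^{-2}+O(cR^{-4}),\qquad u_3^+=A_{33}c+O(cR^{-4}).$$

For large $R_0$, the margins at time $t_2+2$ thus have signs $(-,-,+)$ and absolute values in $[c^{1/3},c^2]$.

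**Step 6: the trap.** We return to the full matrix $A$ of the three groups, for which $\|A\|_\infty=O(R)\le c$. Let $u$ be any vector, not necessarily constant on groups, with all $|u_i|\in[c^{1/3},c^2]$. Both $\|D\|_\infty$ and $\|a(u)-c\mathbf 1_{\{u<0\}}\|_\infty$ are at most $ce^{-c^{1/3}}$. From $(I+DA)v^+=a(u)+Du$ we get

$$\|u^+-cA\mathbf 1_{\{u<0\}}\|_\infty=o(1). \tag{13}$$

Consider the two vectors with group values

$$c\,(A_{11}+A_{12},\ A_{21}+A_{22},\ A_{31}+A_{32})\qquad\text{and}\qquad c\,(A_{13},\ A_{23},\ A_{33}).$$

Their signs are $(+,+,-)$ and $(-,-,+)$. Their entries have absolute values between $2\sqrt c$ and $O(c)$. By (13), the Newton map sends the closed unit $\|\cdot\|_\infty$-ball around each vector into the interior of the ball around the other. By Step 5, the iterates enter these balls.

In the second ball, group 1 has margins below $-2\sqrt c$, and this group contains at least $0.98n$ points. In the first ball, at least $0.9nR^{-4}$ points have margins below $-4c$. In both cases $F\ge\sqrt c$.

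Finally, place the remaining points far from each other and from the three groups. In the limit of infinite distance, each follows an independent scalar Newton iteration. By Lemma 6 below, with $c$ replaced by $c(1+1/\mu)$, this iteration converges. The derivative of the Newton map vanishes at the limit, so a small closed interval around it is mapped into its own interior.

Taking products with these intervals gives two compact sets, each mapped into the interior of the other. The iterates reach their interiors in finite time. Both properties survive small perturbations of $A$, so they hold at sufficiently large finite distances. The strict inequality $\|K_1\|<\Lambda$ survives as well.

**Inputs in $\mathbb R^3$.** If $\Lambda=n$, use instead $x_i=\ell_jy_ip_j$, where now $n_j(1-e^{-2\ell_j^2})=\chi\mu$. Then $\ell_j\le1$, and the reduced matrix is

$$A_{jl}=\mathbb 1_{j=l}+\chi R^{\,j-l}\,\frac{\sinh(\ell_j\ell_l\langle p_j,p_l\rangle)}{\sqrt{\sinh(\ell_j^2)\sinh(\ell_l^2)}} .$$

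It has all the properties used in Steps 2–5. In Step 6, the full matrix may now have large row sums, so we argue as follows. Estimate (13) holds for the reduced matrix, whose norm is $O(1)$. By Brouwer's theorem, the reduced map has a two-cycle in the two balls.

The Jacobian of the Newton map is $-(A^{-1}+D)^{-1}\operatorname{diag}\big(d'(u_i)(u_i^+-u_i)\big)$. On the reduced space it is $o(1)$ throughout the balls, so the iterates converge to the cycle. To control the other directions, we shrink the full matrix by replicating the configuration.

Replace the configuration by $M=\lfloor n_3/(100+2\chi\mu)\rfloor$ mutually distant copies. Divide $n_3$ among them as evenly as possible, and keep the ratios $n_1:n_2:n_3$ within each copy. Choose $\ell_j$ and $p_j$ for each copy as above, with its own group sizes. Each copy has $O(R^4\mu)$ points, so at infinite separation $\|A\|_\infty=O(R^4)\le c$. All copies reach the sign pattern $(-,-,+)$ at the same time $t_2+2$, which depends only on $c$. Step 6 now applies unchanged. A final small perturbation makes the inputs distinct. ∎

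### B. Scalar Lemmas

Fix a coordinate $i$ and write $h_t=[Ev_t]_i$. By (3), its margin obeys $u_{t+1}=N(u_t,h_{t+1})$, where

$$N(u,h)=\frac{d(u)(u+1+e^{-u})+h}{1+d(u)}=u+\frac{g-\psi(u)}{\psi'(u)}=\frac{g-T(u)}{\psi'(u)} . \tag{14}$$

Here

$$g=h+\frac c2,\qquad \psi(u)=u+\frac c2\tanh\frac u2,\qquad T(u)=\psi(u)-u\psi'(u).$$

The function $\psi$ is odd, and it is concave on $[0,\infty)$. We have $\psi'=1+d$ and $|d'|\le d$, so $\psi'(u+s)\ge e^{-|s|}\psi'(u)$. With $u^+=N(u,h)$ and $x=\psi^{-1}(g)$, it follows that

$$u\ge0,\ u^+\ge0\ \Longrightarrow\ \psi(u^+)\le g, \tag{15}$$

$$0\le u\le x\ \Longrightarrow\ \max\Big\{1-e^{-(x-u)},\frac{x-u}{\psi'(u)}\Big\}\le u^+-u\le x-u. \tag{16}$$

The function $T$ is odd and increasing, with $|T|\le c/2$. We use the bounds

$$T(1)\le0.035c,\quad T(2)\ge0.17c,\quad d(1)\ge0.196c,\quad d(2)\ge0.1c,\quad T'\le0.196c. \tag{17}$$

The first four are direct evaluations. For the last, $T'(2z)=\frac c2\,z\sinh z/\cosh^3z\le\frac c2\sinh^2z/\cosh^3z\le c/(3\sqrt3)$.

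**Lemma 6 (Uncoupled Iteration).** *Let $r_0=0$ and $r_{t+1}=N(r_t,0)$. Then $r_t$ increases to the solution $r_\infty$ of $a(r)=r$, and $r_\infty\le\min\{c/2,\log(1+c)\}$. Moreover:*

1. *$\frac12\min\{1,r_\infty-r_t\}\le r_{t+1}-r_t\le2$, and $\min\{t,r_\infty\}\le3r_t$;*
2. *$r_{t+1}\le1.6\,r_t$ for $t\ge1$;*
3. *$d(u)\ge r_\infty/2$ for $0\le u\le r_\infty$, and $u\psi'(u)\ge r_\infty/2$ for $u\ge1$.*

*Proof.* Monotone convergence and the lower bound on the increment follow from (16). The bounds on $r_\infty$ follow from $r_\infty(1+e^{r_\infty})=c$. By (14), each increment is at most $1+e^{-r_t}$. If $r_t<r_\infty/2$, every earlier increment is at least $1-e^{-r_\infty/2}\ge\min\{1,r_\infty\}/3$. This proves item 1.

For $r_t\ge2$, item 2 follows from $1+e^{-2}<1.2$. Otherwise put $z=r_t/2\le1$. Since $c/2=\psi'(0)r_1\le\psi'(0)r_t$,

$$\frac{r_{t+1}-r_t}{r_t}\le\frac{\psi'(0)r_t-\psi(r_t)}{r_t\,d(r_t)}=\cosh^2z\,\Big(1-\frac{\tanh z}z\Big)\le0.57 .$$

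For item 3, use $d(u)\ge a(u)/2\ge a(r_\infty)/2$ on $[0,r_\infty]$, and $\psi'\ge1$ beyond $r_\infty$. ∎

Call a finite or infinite sequence $u_0=0$, $u_t=N(u_{t-1},h_t)$ a **$b$-orbit** if

$$|h_t-br_t|\le10^{-4}r_t\qquad\text{for all }t\ge1 .$$

We write $g_t=h_t+c/2$.

**Lemma 7 (Weak Coupling).** *There are numbers $\kappa_t\in(0,1/2]$, depending only on $t$ and $c$, such that every $b$-orbit with $|b|\le1/200$ satisfies $|u_t-r_t|\le0.1$ and*

$$|u_{t+1}-r_{t+1}|\le(1-\kappa_t)|u_t-r_t|+14\kappa_t\frac{|h_{t+1}|}{1+r_{t+1}} . \tag{18}$$

*Proof.* Put $\kappa_t=(1+r_t)/(4\psi'(r_t))$. This is at most $1/2$ by Lemma 6(3). The derivative of $N(\cdot,0)$ is

$$J(u)=\frac{(a(u)-u)\,d(u)\tanh(u/2)}{(1+d(u))^2}.$$

On $[-0.1,0]$ we have $a\le2.2d$ and $|\tanh(u/2)|\le0.05$, so $|J|\le1/2$. On $[r_\infty,r_\infty+0.1]$ we have $u-a(u)=\psi(u)-\psi(r_\infty)\le0.1e^{0.1}\psi'(u)$, so again $|J|\le1/2$.

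On $[0,r_\infty]$ we have $J\ge0$. There $a\tanh(u/2)\le d$, $u\tanh(u/2)\ge u-1$ and $d\ge u/2$, which give

$$1-J\ge\frac{1+d(1+u)}{(1+d)^2}\ge\frac{1+u}{2(1+d)},$$

where $d=d(u)$. Thus $|J(u)|\le1-\kappa_t$ whenever $|u-r_t|\le0.1$. For such $u$, the inequality $1+r_{t+1}\le3(1+r_t)$ also gives $1/\psi'(u)\le14\kappa_t/(1+r_{t+1})$.

Since $N(u,h)=N(u,0)+h/\psi'(u)$, inequality (18) holds whenever $|u_t-r_t|\le0.1$. This bound propagates because $14(1/200+10^{-4})<0.1$. ∎

**Lemma 8 (Strong Coupling).** *There is an absolute constant $C_2$ such that every $b$-orbit with $|b|>1/200$ satisfies $|u_t-r_t|\le C_2|b|r_t$ and*

$$|u_t|\ge1\ \Longrightarrow\ u_tu_{t+1}\ge0 . \tag{19}$$

*Proof.* Let $\tau\le\infty$ be the first index with $u_\tau<0$. If $b>0$, then $h_t>0$, so $\tau=\infty$ by (14), and (19) holds.

Let $b<0$. Lemma 6(2) gives $|h_{t+1}|\le1.7|h_t|$ for $t\ge1$. For $1\le t<\tau$, (15) gives $\psi(u_t)\le g_t$, that is, $a(u_t)\ge u_t+|h_t|$. Therefore

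$$u_{t+1}-u_t\ge\frac{h_{t+1}-h_t}{\psi'(u_t)}\ge-0.7(1+e^{-u_t}).$$

The right side exceeds $-1$ when $u_t\ge1$. This proves (19) for $t<\tau$. If $\tau$ is finite, it also gives $0\le u_{\tau-1}<1$, and hence $g_\tau<T(1)$.

Put $\nu=2\cdot10^{-4}r_\infty\le10^{-4}c$. Since $br_t$ decreases, $g_t\le g_s+\nu$ for $1\le s\le t$. We prove by induction, for $t\ge\tau-1$, that

$$u_t<1,\qquad\text{and}\qquad u_t\le-1\ \Longrightarrow\ g_t\le T(u_t)-\nu . \tag{20}$$

Assume (20) at time $t$. If $u_t\le-1$, then $g_{t+1}\le T(u_t)$, so $u_{t+1}\le0$. If $|u_t|<1$, then $u_{t+1}\le(2T(1)+\nu)/d(1)<1$. This proves the first assertion at time $t+1$, and it proves (19) at time $t$.

For the second assertion, suppose that $u_{t+1}=-x\le-1$. If $u_t\le0$, the mirror image of (15) and Lemma 6(3) give

$$g_{t+1}\le\psi(-x)=T(-x)-x\psi'(x)\le T(-x)-\nu .$$

If $0<u_t<1$, then (14) and (17) give

$$g_{t+1}+T(x)\le\big(T(1)-0.196cx\big)+\big(T(1)+0.196c(x-1)\big)\le-\nu .$$

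This completes the induction.

It remains to bound $|u_t|$, for either sign of $b$. Let $M_t=\max_{s\le t}|h_s|\le1.02|b|r_t$. By (14), $u_{t+1}$ is a convex combination of $u_t+1+e^{-u_t}$ and $h_{t+1}$. Hence $u_t\ge-M_t$ for all $t$, and $u_t\le2t+M_t$ for $t<\tau$.

For $t<\tau$, (15) also gives $u_t\le r_\infty+M_t$. By Lemma 6(1), $u_t\le6r_t+M_t$. For $t\ge\tau$, the last form of (14) gives $u_t\le c$, while $M_t\ge|h_\tau|\ge0.46c$. Since $|b|>1/200$, the stated bound follows. ∎

**Lemma 9 (Settling).** *Let $u_{t+1}=N(u_t,h_{t+1})$ satisfy (19). Suppose that $|g_t-\psi(u^*)|\le\eta$ for all $t\ge t'\ge1$, where $0<\eta\le c/1000$. Put $e_t=|u_t-u^*|$ and $\bar e=e_{t'+1}$. Then $e_t\le3\eta$ for all*

$$t\ge t'+O\big(\min\{\bar e,\log(1+c)\}+\log(2+\bar e/\eta)\big).$$

*Proof.* The hypotheses are symmetric under $(u,g)\mapsto(-u,-g)$, so assume $u^*\ge0$.

*Case 1: $g_t\ge T(1)$ for all $t\ge t'$.* Then $u_t\ge0$ for $t\ge t'$. This follows from (14) if $u_{t-1}\le1$, and from (19) otherwise. For $t>t'$, (15) gives $\psi(u_t)\le g_t$, and hence $u_t\le u^*+\eta$.

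A decrease at such a time requires $\psi(u_t)>g_{t+1}$, so $u_t>u^*-\eta$. Its size is at most $g_t-g_{t+1}\le2\eta$. The interval $[u^*-3\eta,u^*+\eta]$ is therefore never left after time $t'$.

Below this interval, $\psi^{-1}(g_{t+1})-u_t\ge e_t/2$. By (16), the increment is at least $\min\{e_t,1\}/3$. It is at least $e_t/4$ if $u_t\ge\log c$, since then $\psi'(u_t)\le2$. At most $3\min\{\bar e,\log(1+c)\}+1$ of these steps have both $e_t\ge1$ and $u_t<\log c$. Every other step either enters the interval or multiplies $e_t$ by at most $3/4$.

*Case 2: $g_t<T(1)$ for some $t\ge t'$.* Then $|g_t|\le0.037c$ for all $t\ge t'$, and $u^*\le1$. For these $t$ we have $|T(u_{t-1})|\le0.037c$. This follows from (17) if $|u_{t-1}|<1$, and from (19) and (14) otherwise.

Thus $|u_{t-1}|\le2$ and $|u_t|\le0.074c/d(2)<1$. On $[-1,1]$, the function $\psi'$ varies by a factor of at most $d(0)/d(1)<1.28$. The mean value theorem now gives $e_{t+1}\le0.28e_t+\eta$, which implies the claim. ∎

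### C. Proof of Theorem 2

Put

$$b=E\mathbf 1,\qquad \Gamma=\max\{1,\|b\|\},\qquad \beta=\max_i\|E\mathbf e_i\| .$$

Let $C_3=2(C_2+29)$ and $\epsilon_0=10^{-4}/(C_3+3)$. For $C\ge1/\epsilon_0$, condition (7) gives

$$\|E\|\le\epsilon_0,\qquad \beta\Gamma\le\epsilon_0,\qquad \Gamma\le\sqrt n .$$

Call coordinate $i$ *weak* if $|b_i|\le1/200$, and *strong* otherwise. There are at most $(200\Gamma)^2$ strong coordinates.

**Step 1: coordinate $i$ is a $b_i$-orbit.** Let $z_t=v_t-r_t\mathbf 1$, so that $h_t=Ev_t=r_tb+Ez_t$. We prove by induction that

$$\|z_t\|\le C_3\Gamma r_t . \tag{21}$$

This bound implies $\|Ez_t\|_\infty\le10^{-4}r_t$ and $\|h_t\|\le2\Gamma r_t$.

Assume (21) up to time $t$, and consider the trial vector $\tilde u=N(u_t,r_{t+1}b)$. Each of its coordinates extends a $b_i$-orbit by one step. Apply Lemma 8 on the strong coordinates. On the weak coordinates, apply (18) and the Euclidean triangle inequality, using that $\kappa_s$ does not depend on $i$. We obtain

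$$\|\tilde u-r_{t+1}\mathbf 1\|\le(C_2+28)\Gamma r_{t+1}.$$

The true iterate is $u_{t+1}=\tilde u+(I+D_t)^{-1}Ez_{t+1}$. Since $v_{t+1}=u_{t+1}-h_{t+1}$,

$$z_{t+1}=(\tilde u-r_{t+1}\mathbf 1)-r_{t+1}b-D_t(I+D_t)^{-1}Ez_{t+1}.$$

The last term has norm at most $\|z_{t+1}\|/2$. This proves (21) at time $t+1$.

**Step 2: the minimizer.** Let $z^*=v^*-r_\infty\mathbf 1$ and $h^*=Ev^*$. Then $\psi(u_i^*)=h_i^*+c/2$ and $v_i^*=a(u_i^*)$. The map $h\mapsto a(\psi^{-1}(h+c/2))$ is 1-Lipschitz and equals $r_\infty$ at zero. Thus $\|z^*\|\le\|h^*\|\le r_\infty\|b\|+\epsilon_0\|z^*\|$, which gives

$$\|z^*\|\le2\|b\|r_\infty,\qquad \|h^*-r_\infty b\|_\infty\le10^{-4}r_\infty,\qquad \|v^*\|\ge\tfrac12\sqrt n\,r_\infty .$$

By Lemma 6(3), $|\psi(r_\infty\pm0.1)-c/2|\ge0.045r_\infty$. Hence $|u_i^*-r_\infty|\le0.1$ on every weak coordinate.

By Lemma 6(1), there is $\tau_0=O(\log(n(2+c)))$, with $\tau_0\ge1$, such that $r_\infty-r_t\le\min\{0.01,r_\infty/\sqrt n\}$ for $t\ge\tau_0$. For these $t$,

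$$\|v_t-v^*\|\le\varrho_0:=(C_3+3)\Gamma r_\infty .$$

Every weak coordinate also satisfies $|u_{t,i}-u_i^*|\le0.21$. Since $e^{0.21}-1<1/4$, the mean value theorem in (14) gives

$$|u_{t+1,i}-u_i^*|\le\tfrac14|u_{t,i}-u_i^*|+|h_{t+1,i}-h_i^*| . \tag{22}$$

**Step 3: halving the error.** Put $\varrho_k=2^{-k}\varrho_0$ and $\eta_k=\epsilon_0\varrho_k/\Gamma=2^{-k}10^{-4}r_\infty$. Suppose that $\|v_t-v^*\|\le\varrho_k$ for all $t\ge\tau_k$. For these $t$,

$$\|u_t-u^*\|\le2\varrho_k,\qquad \|h_t-h^*\|\le\epsilon_0\varrho_k,\qquad \|h_t-h^*\|_\infty\le\eta_k\le c/1000 .$$

By (22), the weak part of $u_t-u^*$ has norm at most $\varrho_k/8+2\epsilon_0\varrho_k$ from time $\tau_k+2$ on. By Lemmas 8 and 9, every strong coordinate has error at most $3\eta_k$ from some time $\tau_{k+1}\ge\tau_k+2$ on. The strong part then has norm at most $600\Gamma\eta_k=600\epsilon_0\varrho_k$. Since $A\succeq I$,

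$$\|v_t-v^*\|\le\|u_t-u^*\|\le\varrho_k/2\qquad\text{for all }t\ge\tau_{k+1}.$$

For $k=0$, Lemma 9 applies with $\bar e/\eta_0\le2\Gamma/\epsilon_0$, so $\tau_1-\tau_0=O(\log(n(2+c)))$. For $k\ge1$, it applies with $\bar e\le3\eta_{k-1}=6\eta_k$, so $\tau_{k+1}-\tau_k=O(1+\eta_k)$. Summing gives

$$\tau_k=O\big(k+\log(n(2+c))\big).$$

**Step 4: quadratic convergence.** After $O(\log(n(2+c)))$ iterations, we therefore have $\|u_t-u^*\|\le\min\{1/c,\|v^*\|\}$. By (3),

$$(A^{-1}+D_t)(u_{t+1}-u^*)=a(u_t)-a(u^*)+D_t(u_t-u^*).$$

Since $\|A\|\le2$ and $|a''|\le c/4$, it follows that $\|u_{t+1}-u^*\|\le\frac c4\|u_t-u^*\|^2$. Another $O(\log\log(1/\varepsilon)+1)$ iterations give $\|v_t-v^*\|\le\varepsilon\|v^*\|$, as required.

Finally, under Assumption 1 we have $\|K_1\mathbf e_i\|^2\le\|K_1\|$ and $\|K_1y\|\le\sqrt n\,\|K_1\|$. Also $\|K_1\|\le n^{1/4}\|K_1\|^{3/4}$. These inequalities give the last assertion. ∎

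### D. Proofs of Corollaries 3 and 4

For the first part of Corollary 3, take $\mu=\lambda_{\min}(K)$ and $K_1=K-\mu I$. Then $\|K_1\|\le c_1n^{-1/4}\mu$ and

$$\|K_1y\|\max_i\|K_1\mathbf e_i\|\le\sqrt n\,\|K_1\|^2\le c_1^2\mu^2 .$$

So (7) holds for small $c_1$. For the second part, apply Theorem 1 with $\Lambda=2$ and $\mu=c_0n^{1/4}$. The condition number is at most $1+2/\mu$.

For Corollary 4, the RFN map is continuous in $(w,\widehat K_t)$ and equals the Newton map at $\widehat K_t=K$. For small $\xi$, it therefore follows (2) as closely as desired for any fixed number of steps.

In the first case, it enters the two compact sets from Step 6 of Section V-A and maps each into the other. In the second case, it enters a small ball around $w^*$. Write $\nabla F(w)=\bar H(w-w^*)$, where $\bar H$ is the average Hessian on the segment from $w^*$ to $w$. Let $\widehat H$ be the RFN Hessian. If the ball and $\xi$ are small enough, then $\|I-\widehat H^{-1}\bar H\|\le1/2$ on the ball. The distance to $w^*$ then at least halves at every step. ∎

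### E. Proof of Theorem 5

Constants may now depend on $\vartheta$. Again put $L=\log c$ and $U=L-\log L$.

**Step 1: the matrices.** For $x\ge0$ we have $x/(1+x)^2\le\min\{1/4,x\}$. Hence

$$\|EA^{-1}\|_\infty^2\le n\max_i\mathbf e_i^\top E^2A^{-2}\mathbf e_i\le\frac n\mu\min\Big\{\frac14,\frac{\|K_1\|}\mu\Big\}\le\frac1{1+\vartheta}.$$

Since $A^{-1}=I-EA^{-1}$, both $\|A\|_\infty$ and $\|A^{-1}\|_\infty$ are $O(1)$. The entries of $q=A^{-1}\mathbf 1$ lie in $[q_{\min},2]$, where $q_{\min}=1-(1+\vartheta)^{-1/2}>0$.

Let $\xi_0$ be a small constant. Apply Hoeffding's inequality to the $n^2t_0$ sampled matrix entries. For large $C_\vartheta$, with probability at least $1-\delta$, each of the first $t_0$ iterations has

$$\|\widehat A-A\|_\infty\le\xi_0/L .$$

We work on this event. For the analysis, we continue the iteration after time $t_0$ with $\widehat A=A$.

Put $\rho=D^{-1}(a(u)-v)$ and $P=\widehat A^{-1}A$. Equation (5) reads

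$$u^+-u=P^\top(I+D^{-1}\widehat A^{-1})^{-1}(D^{-1}PD)\rho .$$

Suppose that the entries of $u$ differ by at most $S$ and that $d_{\min}=\min_id(u_i)$ is large. The diagonal entries of $D$ then have ratios at most $e^S$, and

$$u^+-u=\rho+O_S\big((\xi_0/L+1/d_{\min})\|\rho\|_\infty\big). \tag{23}$$

**Step 2: the initial rise.** Fix a constant $S_0\ge4$, and let $t_1$ be the first index with $\sigma_{t_1}\ge U-S_0$. Then $t_1\le U$.

Suppose that $t<t_1$ and $\|u_t-\sigma_t\mathbf 1\|_\infty\le1$. Then $v_t=O(L)$ and $d_{\min}=\Omega(Le^{U-\sigma_t})$. Equation (23), with $S=2$, gives

$$u_{t+1}=u_t+\mathbf 1+e^{-u_t}+O(\xi_0/L+e^{\sigma_t-U}).$$

As in Step 3 of Section V-A, the accumulated error is $O(\xi_0+e^{-S_0})$. Choose $\xi_0$ and $S_0$ so that it is at most $1$, which closes the induction. At time $t_1$, the vector $s=u-U\mathbf 1+\log q$ then has entries in $[-S_1,0]$, where $S_1=S_0+1-\log q_{\min}$.

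**Step 3: approach to the minimizer.** While the entries of $s$ lie in $[-S_1-1,1]$, we have $v=Lq+O(\log L)$ and $d_{\min}=\Omega(L)$. Hence

$$\rho=\mathbf 1-e^s+O(L^{-1}\log L),\qquad s^+=s+\mathbf 1-e^s+O(L^{-1}\log L).$$

The map $x\mapsto x+1-e^x$ preserves $[-S_1,0]$, and its iterates tend to zero uniformly on that interval. For large $L$, there is therefore a time $t_2=t_1+O(1)\le L$ at which $\|s\|_\infty\le1/100$ and $\|\rho\|_\infty\le1/50$.

**Step 4: contraction.** Suppose that $\|s\|_\infty\le1$ and $\|\rho\|_\infty\le1/50$. By (23), the step is $\Delta=\rho+O(\|\rho\|_\infty/L)$. Taylor's theorem and $|d'|\le d$ give

$$a(u^+)-v^+=D(\rho-\Delta)-A^{-1}\Delta+D\varphi,\qquad |\varphi_i|\le\Delta_i^2 .$$

Dividing by $d(u_i^+)\ge d(u_i)/2$ yields

$$\|\rho^+\|_\infty\le3\|\rho\|_\infty^2+O(\|\rho\|_\infty/L)\le\tfrac12\|\rho\|_\infty .$$

The steps after time $t_2$ thus have total length less than $0.1$, so the two hypotheses persist. The iterates converge to a point with $a(u)=v$, which is the minimizer. Summing the remaining steps gives

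$$\|K(w_t-w^*)\|_\infty=\|u_t-u^*\|_\infty\le2^{-(t-t_2)}\le2^{-(t-L)}\qquad(t\ge L).\qquad∎$$

## References

[1] T.-J. Chang and S. Shahrampour, "RFN: A random-feature based Newton method for empirical risk minimization in reproducing kernel Hilbert spaces," arXiv:2002.04753.

[2] J. Zhu and T. Hastie, "Kernel logistic regression and the import vector machine," *Journal of Computational and Graphical Statistics*, 2005.

[3] F. Bach, "Self-concordant analysis for logistic regression," *Electronic Journal of Statistics*, 2010.

[4] T. Sun and Q. Tran-Dinh, "Generalized self-concordant functions: A recipe for Newton-type methods," *Mathematical Programming*, 2019.

[5] S. P. Karimireddy, S. U. Stich, and M. Jaggi, "Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients," arXiv:1806.00413.

[6] U. Marteau-Ferey, F. Bach, and A. Rudi, "Globally convergent Newton methods for ill-conditioned generalized self-concordant losses," *NeurIPS*, 2019.

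[7] N. Doikov, "Minimizing quasi-self-concordant functions by gradient regularization of Newton method," arXiv:2308.14742.

[8] F. Roosta-Khorasani and M. W. Mahoney, "Sub-sampled Newton methods," *Mathematical Programming*, 2019.

[9] D. Böhning and B. G. Lindsay, "Monotonicity of quadratic-approximation algorithms," *Annals of the Institute of Statistical Mathematics*, 1988.

[10] N. Zozoulenko, D. Falkowski, T. Cass, and L. Gonon, "Gradient regularized Newton boosting trees with global convergence," arXiv:2605.00581.

[11] J. Mount, "How robust is logistic regression?" Win-Vector blog, 2012.

[12] M. Hintermüller, K. Ito, and K. Kunisch, "The primal-dual active set strategy as a semismooth Newton method," *SIAM Journal on Optimization*, 2002.

[13] I. Ben Gharbia and J. C. Gilbert, "Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix," *Mathematical Programming*, 2012.

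[14] D. Hsu, V. Muthukumar, and J. Xu, "On the proliferation of support vectors in high dimensions," *AISTATS*, 2021.

[15] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part I," *IEEE Transactions on Automatic Control*, 1966.

[16] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *NeurIPS*, 2007.
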